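# Learning to Control through Reactive Distractors from a Single Trajectory: A Delay Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning from one uninterrupted trajectory in which a small latent state is observed together with irrelevant content. An unknown member of a large class $\Phi$ decodes the state. For this setting, guarantees that scale with $\log|\Phi|$ have required deterministic latent dynamics and distractors that mix and never respond to the agent. Guarantees without these restrictions scale polynomially in $|\Phi|$. We locate the boundary between the two regimes. We allow stochastic dynamics and an adversary who chooses the distractors after seeing the entire interaction with a delay of $d$ steps. Let $D$ be a number of steps in which the agent can steer between latent states with non-negligible probability. If $d\ge D+1$, average regret $\varepsilon$ is achievable after a number of steps logarithmic in $|\Phi|$ and polynomial in $1/\varepsilon$. The coefficient is polynomial when a known open-loop strategy can do the steering, and quasi-polynomial in general. If $d\le D-1$, every learner can be forced to use $\Omega(|\Phi|)$ steps, even with such a strategy and only $O(D\log|\Phi|)$ latent states. In particular, Exogenous Block MDPs with communicating stochastic dynamics can be controlled from a single trajectory, with no mixing or separation assumption.

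## 1 Introduction

Most of what an agent sees has no bearing on its task. A standard model of this situation is the Exogenous Block MDP (Ex-BMDP) [6]. Each observation encodes a small controlled state and an arbitrarily complex distractor. The learner receives a class $\Phi$ of candidate decoders for the state, but no model of the distractor. Since $\Phi$ stands for a rich function class, the amount of data should depend on it only through $\log|\Phi|$.

**Learning without resets.** Two kinds of guarantees are known for a single trajectory. Levine, Stone and Zhang [10] obtain logarithmic dependence on the class when the latent dynamics are deterministic and the distractor is an autonomous Markov chain with bounded mixing time. Work on selecting state representations [11, 14] assumes only that some decoder yields a well-connected Markov decision process (MDP), and pays polynomially in $|\Phi|$.

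**How independent must a distractor be?** Many distractors fall between these cases. Daylight drifts, bystanders turn to watch a robot, and monitors replay its earlier movements. Such processes need not mix, and they may depend on the agent's actions. We ask which of them still permit learning with $\log|\Phi|$ data. The answer depends on whether the agent can change its state faster than the distractor can respond.

**Problem Setting.** The latent state follows an unknown finite MDP. An adversary decides how each state looks at each time, using all information that is at least $d$ steps old (§2.1). The learner competes with the best policy that sees the latent state (§2.2). States can be reached from one another in $D$ steps with probability at least $p$ (§2.3). Ex-BMDPs have $d=\infty$, whereas $d=0$ leaves the distractor unrestricted.

**Contributions.** We first show that delay $D-1$ can force a learner to test essentially one decoder at a time (Thm. 3.1). We then show that delay $D+1$ suffices for logarithmic dependence on $|\Phi|$. The bound is polynomial given an open-loop steering strategy (Thm. 3.2). If steering must also be learned, it gains a factor $(SAD)^{O(\log D)}$, where $S$ and $A$ count states and actions (Thm. 3.3). This covers every communicating stochastic Ex-BMDP (Cor. 3.4). The algorithm is given in §4, and limitations are discussed in §5.

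**Related Work.** The closest results are [10] and [11, 14]. With episodes, Efroni et al. [6] treat nearly deterministic Ex-BMDPs. Mhammedi, Foster and Rakhlin [13] treat stochastic ones using a simulator that can return to earlier observations. To our knowledge, no earlier single-trajectory bound logarithmic in $|\Phi|$ covers general stochastic dynamics with time-correlated distractors, or distractors that react to the agent. Appx. A gives a fuller comparison and credits the techniques we use.

## 2 Control with Reactive Distractors

**Notation.** We write $[n]=\{1,\dots,n\}$, $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. Inequalities between matrices hold entrywise.

### 2.1 Data Generating Process

**Definition 2.1 (Latent MDP).** There are states $[S]$, actions $[A]$ and a fixed initial state $s_1$. Given everything up to and including the action $a_t$, the law of the reward $r_t\in[0,1]$ and next state $s_{t+1}$ depends only on $(s_t,a_t)$. We denote the mean reward by $R(s,a)$ and the transition probabilities by $P(s'\mid s,a)$.

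Let $\mathcal F_t$ be generated by the adversary's random seed, the states $s_1,\dots,s_t$, and all actions, rewards and coin tosses of the learner before time $t$. For $t\le0$ it contains only the seed. The learner's coins at time $t$ are independent of $\mathcal F_t$.

**Definition 2.2 (Distractor with delay $d$).** The learner observes the rewards and $x_t=e_t(s_t)$, where the *emission map* $e_t:[S]\to\mathcal X$ is $\mathcal F_{t-d}$-measurable.

**Assumption 2.3 (Realizability).** The learner knows a finite class $\Phi$ of maps $\mathcal X\to[S]$. It contains a $\phi^*$ with $\phi^*(e_t(s))=s$ for all $t$ and $s$.

Nothing else is assumed about the emissions. For example, no observation need ever recur. A distractor with delay $d$ also has every smaller delay. In an Ex-BMDP, the exogenous trajectory and the emission noise can be drawn in advance as part of the seed, so $d=\infty$.

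### 2.2 Learning Target

The regret after $T$ steps is
$$
\mathrm{Reg}_T=\max_\pi\,\mathbb E^\pi\sum_{t\le T}r_t-\mathbb E\sum_{t\le T}r_t ,
$$
where $\pi$ ranges over all policies of the latent MDP. We ask how large $T$ must be to guarantee $\mathrm{Reg}_T\le\varepsilon T$.

### 2.3 Steering the Latent State

Let $K_\ell(s,g)$ be the largest probability, over all policies, of being in $g$ exactly $\ell$ steps after being in $s$. In particular, $K_0$ is the identity matrix.

**Assumption 2.4 ($(D,p)$-steerability).** The states are partitioned into classes that every trajectory visits in a fixed cyclic order. Write $\mathcal C_t$ for the class occupied at time $t$. For known $D\ge1$ and $p\in(0,1]$,
$$
K_D(s,g)\ge p\qquad\text{for all }t,\ s\in\mathcal C_t,\ g\in\mathcal C_{t+D}.
$$

The classes only serve to include periodic dynamics. In the aperiodic case, $\mathcal C_t=[S]$. Every communicating MDP satisfies the assumption for some $D$ and $p$, using the cyclic classes of its transition graph. Deterministic ones satisfy it with $p=1$.

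The assumption says that steering policies exist. They may depend on the latent state, and the learner does not know them.

## 3 Learnability Theory

We begin with the limit on what can be achieved. Call a distribution over action sequences of length $D$ an *open-loop steering strategy* if it leads from every $s\in\mathcal C_t$ to every $g\in\mathcal C_{t+D}$ with probability at least $p$.

**Theorem 3.1 (Hardness below the threshold).** *Let $D,N\ge2$ and $M=2D\lceil\log_2N\rceil+1$. There are a class $\Phi$ of size $N$ and a latent MDP with $S\le5M$, $A=3$ and an open-loop steering strategy with parameters $(D,1/S)$, for which the following holds. For every $T\in[M,N/6]$ and every learner, even one that knows the latent MDP, some realizable distractor with delay $D-1$ forces*
$$
\mathrm{Reg}_T\ge \frac{T}{8M}.
$$

*Proof sketch (full proof in Appx. B).* The latent MDP is a lock with random keys, and each decoder reads its own keys. The distractor remembers which decoders have been obeyed so far, which keeps all of them plausible until the end of the lock. A pass through the lock therefore tests only $O(1)$ decoders on average. A teleport action reaches every state in $D$ steps. However, the distractor notices the teleport in time to make all decoders agree on arrival. ∎

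Two more steps of delay make the same latent MDP and decoder class learnable in $\mathrm{poly}(D,\log N)$ steps.

**Theorem 3.2 (Polynomial learning above the threshold).** *Suppose that Asms. 2.3 and 2.4 hold, and that*

- *(A1) the distractor has delay $d\ge D+1$;*
- *(A2) the learner knows an open-loop steering strategy.*

*For every $\varepsilon\in(0,1)$, the algorithm of §4 achieves $\mathrm{Reg}_T\le\varepsilon T$ whenever*
$$
T\ \ge\ \mathrm{poly}(S,A,D,1/p)\;\varepsilon^{-9}\log(T|\Phi|).
$$

*Proof sketch (full proof in Appx. C.2 and C.4).* At random times, the learner steers to a random state and observes one transition. By (A1), the emission maps for this transition are already fixed when steering begins. The learner can thus estimate Bellman residuals at all states *along the sequence of emission maps that actually occurs*. That sequence depends on the learner, but weighted residuals telescope along any sequence. We use this to build an antisymmetric comparison in which the true hypothesis beats any other by a margin that controls its regret, up to telescoping terms. Exponential weights in self-play keeps the total margin small. ∎

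Assumption (A2) holds, for example, when uniformly random actions explore well. It fails when steering requires reading the state. Our next result removes it.

**Theorem 3.3 (Learning above the threshold in general).** *Suppose that Asms. 2.3 and 2.4 and (A1) hold. For every $\varepsilon\in(0,1)$, the algorithm of §4 achieves $\mathrm{Reg}_T\le\varepsilon T$ whenever*
$$
T\ \ge\ (2SAD)^{O(\log 2D)}\;\mathrm{poly}(1/p)\;\varepsilon^{-9}\log(T|\Phi|).
$$

*Proof sketch (full proof in Appx. C.2–C.4).* A learned steering policy may respond to the distractor, which would bias the residual estimates. We control this bias through optimality. The learner draws a label, tries to reach a state with that label, and keeps the attempt only if its decoder confirms the arrival. For any emission maps, the probability of a confirmed arrival at $g$ is at most $K_\ell(s,g)/S$. If the total success probability is nearly maximal, all these bounds are nearly tight, so the arrival law is nearly independent of the distractor. We learn such procedures for length $\ell$ from procedures for lengths at most $\lceil\ell/2\rceil$. Errors grow by a polynomial factor at each of $O(\log 2D)$ levels. ∎

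Taking $d=\infty$ gives the following consequence.

**Corollary 3.4 (Ex-BMDPs from a single trajectory).** *Consider an Ex-BMDP with rewards determined by the endogenous state and action, a realizable decoder class, and communicating endogenous dynamics with steering parameters $(D,p)$. The guarantee of Thm. 3.3 holds for every exogenous process, whether or not it is Markov, stationary or mixing.*

**On the Delay Condition (A1).** The condition does not limit how much the distractor remembers or how strongly it reacts. Observations may display the agent's entire past, apart from the last $d$ steps. The required delay is also independent of $\varepsilon$, although evaluating a policy to accuracy $\varepsilon$ can require looking far more than $d$ steps ahead.

## 4 Learning Algorithm

Set
$$
B=\frac{D+S}{p},\qquad H=\Big\lceil\frac{4B}{\varepsilon}\Big\rceil,\qquad \gamma=1-\frac1H,\qquad \mu=\frac1{\lceil 2S/p\rceil},\qquad q=\frac{\varepsilon\mu^2}{16SH^2},
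$$
$$
L=\log|\Phi|+3DS^3\log\frac{2TDS^2AH}{\mu},\qquad \eta=\sqrt{\frac{2L}{qT}} .
$$

Every hypothesis below consists of a decoder $\phi\in\Phi$ and some tables indexed by states. Real entries are multiples of $1/T$. A table is applied to observations through its own decoder, so $V(x)$ means $V(\phi(x))$. Each hypothesis class has at most $e^L$ members.

### 4.1 Learning from Comparisons

A *comparison learner* with range $\Gamma$ maintains a distribution $\sigma$ over a hypothesis class, initially uniform. It is updated with a *score* $\psi(\theta,\theta')\in[-\Gamma/2,\Gamma/2]$, which measures the evidence that $\theta'$ holds against $\theta$. It forms
$$
G(\theta,\theta')=\psi(\theta,\theta')-\psi(\theta',\theta),
$$
multiplies $\sigma(\theta)$ by $\exp\big(-\tfrac\eta\Gamma\,\mathbb E_{\theta'\sim\sigma}G(\theta,\theta')\big)$, and renormalizes.

### 4.2 The Main Loop

A *value hypothesis* $\lambda=(\phi,V,\pi,w)$ has tables
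$$
V:[S]\to[0,H],\qquad \pi:[S]\to[A],\qquad w:[S]^2\to[0,SH/\mu].
$$
One comparison learner, with range $\Gamma_0=8ASH^2/\mu^2$, runs over these hypotheses.

A time $t\le T$ is *free* if no earlier probe, as defined next, is still in progress. At a free time the algorithm does one of two things.

- **Exploit**, with probability $1-q$. Draw a fresh $\lambda\sim\sigma$ and play $\pi(x_t)$.
- **Probe**, with probability $q$. Record $x=x_t$. Steer for $D$ steps, using the open-loop strategy under (A2) and the procedure $\mathrm{Jump}(D)$ of §4.3 otherwise. Record $y=x_{t+D}$, play a uniform action $a$, and record the reward $r$ and $y^+=x_{t+D+1}$.

A completed probe updates the learner with the score
$$
\psi(\lambda,\lambda')=\frac{V(y)}\mu+A\big(r+\gamma V(y^+)-V(y)\big)\Big[\Big(1+\frac1\mu\Big)I\,\mathbf 1\{a=\pi'(y)\}-\mathbf 1\{a=\pi(y)\}\Big], \tag{4.1}
$$
where $I=w'(x,y)\,\mathbf 1\{V(y)<V'(y)\}$ and primed tables belong to $\lambda'$.

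A probe always occupies the times $t,\dots,t+D$. It may *abort*. In that case all pending procedure calls stop, no further update is made, and arbitrary actions fill the remaining steps.

### 4.3 Learning to Steer

A *steering hypothesis* of length $\ell\in[D]$ is $\theta=(\phi,(\alpha_i,\rho_i,w_i)_{0\le i<\ell})$, with tables
$$
\alpha_i:[S]^2\to[A],\qquad \rho_i:[S]^2\to[0,1],\qquad w_i:[S]^3\to[0,\ell S^2].
$$
We set $\rho_\ell\equiv1$. Each length has its own comparison learner, with distribution $\sigma^\ell$ and range $\Gamma_1=4DS^4$.

**Jump$(\ell)$.** If $\ell=0$, return with probability $1/(2S)$ and abort otherwise. If $\ell\ge1$ and the call is made at time $t$, toss a fair coin.

- On heads, draw $\theta\sim\sigma^\ell$ and a uniform label $j\in[S]$. Play $\alpha_i(\phi(x_{t+i}),j)$ for $i=0,\dots,\ell-1$. Return if $\phi(x_{t+\ell})=j$, and abort otherwise.
- On tails, run $\mathrm{Train}(\ell)$ and then abort.

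**Double$(\ell)$.** Run $\mathrm{Jump}(\lfloor\ell/2\rfloor)$ and then $\mathrm{Jump}(\lceil\ell/2\rceil)$.

**Train$(1)$.** Record the current observation $x$, play a uniform action $c$, and record the next observation $z$. Update $\sigma^1$ with $\psi(\theta,\theta')=-\mathbf 1\{c=\alpha_0(x,z)\}$.

**Train$(\ell)$ for $\ell\ge2$.**

1. Draw $i\in\{0,\dots,\ell-1\}$ and $c\in[A]\cup\{\varnothing\}$ uniformly and independently.
2. Record the current observation $x$, run $\mathrm{Double}(i)$, and record the observation $y$.
3. If $c=\varnothing$, run $\mathrm{Double}(\ell-i)$. Otherwise play $c$, record the observation $y^+$, and run $\mathrm{Double}(\ell-i-1)$.
4. Record the final observation $z$. With $I=w_i'(x,y,z)\,\mathbf 1\{\rho_i(y,z)<\rho_i'(y,z)\}$, update $\sigma^\ell$ with

$$
\psi(\theta,\theta')=\begin{cases}(S^2+1)(1-I)\,\rho_i(y,z),&c=\varnothing,\\[2pt] \big[(S^2+1)I\,\mathbf 1\{c=\alpha_i'(y,z)\}-\mathbf 1\{c=\alpha_i(y,z)\}\big]\rho_{i+1}(y^+,z),&c\in[A].\end{cases} \tag{4.2}
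$$

The recursion terminates because $\mathrm{Train}(\ell)$ only calls jumps of length at most $\lceil\ell/2\rceil<\ell$. The bounds on the tables give $|\psi|\le\Gamma_0/2$ in (4.1) and $|\psi|\le\Gamma_1/2$ in (4.2).

## 5 Conclusions and Discussion

Control with $\log|\Phi|$ data does not require distractors to be independent of the agent. It suffices that they respond more slowly than the agent can steer. In the worst case, this condition is necessary up to one step.

**Remaining Gaps.** The case $d=D$ is unresolved. We also do not know whether the quasi-polynomial factor in Thm. 3.3 can be made polynomial. The exponent of $1/\varepsilon$, which corresponds to regret $\tilde O(T^{8/9})$, has not been optimized.

**Control vs. State Recovery.** We guarantee near-optimal reward. We do not recover the decoder or the transition kernel, as [10] does under its stronger assumptions.

**Computation.** Our bounds count interactions. The algorithm keeps weights over entire hypothesis classes and is not computationally efficient.

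# Appendices

## A Extended Discussion of Related Work

| Work | Access | Latent dynamics | Distractor | Dependence on class size |
|---|---|---|---|---|
| [6] | episodes | nearly deterministic | exogenous | logarithmic |
| [13] | local simulator | stochastic | exogenous | logarithmic |
| [10] | one trajectory | deterministic | exogenous, mixing | logarithmic |
| [11, 14] | one trajectory | stochastic | unrestricted | polynomial |
| Thms. 3.2, 3.3 | one trajectory | stochastic | adversarial, $d>D$ | logarithmic |
| Thm. 3.1 | one trajectory | stochastic | adversarial, $d<D$ | at least linear |

Amortila et al. [1] prove hardness for many classes of latent dynamics with function approximation. In Thm. 3.1, the latent MDP is small and known, and the difficulty comes only from the distractor. Delayed adversaries have been studied in coding theory [4]. The bounded-memory adversaries of [2] obey the opposite restriction, since they see only the recent past.

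Several of our tools have precedents:

- The scores are Lagrangians of the linear program for MDPs [12], with weight functions as in offline reinforcement learning [3, 19]. Tests built from pairs of hypotheses appear in [18].
- Lemma C.1 is the standard analysis of multiplicative weights [7] in a symmetric game [5].
- Training labelled policies together with a decoder of the label is familiar from skill discovery [8]. The success probability we maximize is a controlled analogue of maximal leakage [9].
- Comparing interventions that share an unknown observation map is used in [6] and in causal representation learning [16].
- The halving recursion is in the style of [15], and the lock hides its signal by geometric decay, as in [17].

## B Proof of Thm. 3.1

Put $d=D-1$ and $k=2\lceil\log_2N\rceil$, so that $M=kD+1$.

**The latent MDP.** The actions are $0$, $1$ and $\bot$. There are $d$ *waiting states* $o_1,\dots,o_d$. There are also $4M$ *lock states* $(n,z,u)$, with position $n\in\{0,\dots,kD\}$ and bits $z,u$. Hence $S\le5M$. The positions $D-1,2D-1,\dots,kD-1$ are *key positions*. The initial state is $(0,1,0)$.

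Action $\bot$ always leads to $o_1$ and earns $0$. An action $a\in\{0,1\}$ acts as follows.

- It moves $o_i$ to $o_{i+1}$ for $i<d$, and moves $o_d$ to a uniformly random state.
- At a key position, it moves $(n,z,u)$ to $(n+1,\,z\mathbf 1\{a=u\},\,a)$.
- At position $kD$, it leads to $(0,1,0)$.
- At any other position, it moves $(n,z,u)$ to $(n+1,z,u')$. Here $u'$ is a fresh fair bit if $n+1$ is a key position, and $u'=u$ otherwise.

It earns $1/2$, plus a *bonus* of $1/2$ in the states $(kD,1,u)$.

Playing $\bot$ and then $d$ zeros leads from any state to a uniform state in exactly $D$ steps. This is the required steering strategy. Matching every key earns $T/2+\lfloor T/M\rfloor/2$, which is at least $T/2+T/(4M)$ for $T\ge M$.

**The observations.** Let $\mathcal X=[S]^N$ and $\phi_j(x)=x[j]$. Fix the index $j^*$ of the true decoder.

A *pass* is a maximal run of times in lock states along which the position increases by one at each step. A *challenge* is a pass that starts in $(0,1,0)$. Outside challenges, $x_t=(s_t,\dots,s_t)$.

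Within a challenge, each index $j$ has its own key at each key position. The key of $j^*$ is the true key, and the others are independent fair bits from the seed. If $s_t=(n,z,u)$, then $x_t[j]=(n,z_j,u_j)$, where:

- $z_j=1$ exactly when the actions matched all earlier keys of $j$ in this pass;
- $u_j$ is the key of $j$ at a key position, and $u_j=u$ elsewhere.

In particular, $x_t[j^*]=s_t$.

**The delay.** We check that $x_t$ is determined by $\mathcal F_{t-d}$ and $s_t$. If $s_t$ is a waiting state or has position below $d$, then $x_t=(s_t,\dots,s_t)$. Suppose that $s_t$ has position at least $d$.

If $s_{t-d}$ is a waiting state, the current pass began fewer than $d$ steps ago. It cannot have begun at position $0$, so it is not a challenge.

If $s_{t-d}$ is a lock state, then it belongs to the same pass as $s_t$. Indeed, a later $\bot$ would make $s_t$ a waiting state, and a return to position $0$ would make its position smaller than $d$. So $\mathcal F_{t-d}$ determines whether the pass is a challenge. It also contains all actions taken at least $D$ steps ago. At most one key action is more recent, and that action is stored in the bit $u$ of $s_t$.

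Set $e_t(s)=(s,\dots,s)$ for states that cannot occur given $\mathcal F_{t-d}$. This defines a realizable distractor with delay $d$.

**A reference interaction.** Run the learner against a simulation that generates observations as above, using an independent $N\times k$ array of fair bits as the keys of each challenge. The simulation pays all rewards except bonuses within challenges. It does not involve $j^*$.

Let $E_j$ be the event that, by time $T$, some challenge reaches position $kD$ with $z_j=1$. Use row $j$ of each array as the true keys. This couples the simulation with the real interaction for $j^*=j$, and the two agree until $E_j$ occurs. So $E_j$ has the same probability in both.

All indices with $z_j=1$ at the end of a challenge have identical rows. Their number is at most one plus the number of pairs of identical rows. The expectation of this bound is at most $1+N^22^{-k-1}\le3/2$. There are at most $T$ challenges, so
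$$
\frac1N\sum_j\Pr(E_j)\le\frac{3T}{2N}\le\frac14 .
$$
Choose $j^*$ with $\Pr(E_{j^*})\le1/4$.

**The regret.** The first pass is a challenge, and so is the pass after each bonus. Each bonus outside a challenge can therefore be charged to a separate earlier use of $\bot$, which forfeits $1/2$. There are at most $T/M$ bonuses within challenges, and none unless $E_{j^*}$ occurs. The learner's expected reward is thus at most $T/2+T/(8M)$, which proves the claim. ∎

## C Proofs of Thms. 3.2 and 3.3

For the analysis, a probe in progress at time $T$ is allowed to finish. Let $n\le T$ be the number of probes, so that $\mathbb En\le qT$. We use (A1) only through the following fact.

> **(F)** If a probe starts at time $t$, the maps $e_t,\dots,e_{t+D+1}$ are $\mathcal F_t$-measurable.

Conditionally on $\mathcal F_t$, the probe therefore runs in the latent MDP with fixed emission maps.

### C.1 Auxiliary Lemmata

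**Lemma C.1 (Self-play).** *Consider a comparison learner with range $\Gamma$ that is updated at most once per probe. Let $\sigma_k$ be its distribution before the $k$th update and $G_k$ the corresponding comparison. For every fixed hypothesis $\theta^\circ$,*
$$
\mathbb E\sum_k\mathbb E_{\theta\sim\sigma_k}G_k(\theta,\theta^\circ)\le\Gamma\mathcal R,\qquad \mathcal R:=\sqrt{2qTL}.
$$

*Proof.* Let $f_k(\theta)=\mathbb E_{\theta'\sim\sigma_k}G_k(\theta,\theta')/\Gamma\in[-1,1]$. Antisymmetry gives $\mathbb E_{\sigma_k}f_k=0$. By Hoeffding's lemma, each update multiplies the total unnormalized weight by at most $e^{\eta^2/2}$. The final weight of $\theta^\circ$ is at least $\exp(-L-\eta\sum_kf_k(\theta^\circ))$. Hence $-\sum_kf_k(\theta^\circ)\le L/\eta+\eta n/2$ on every sample path. Apply antisymmetry once more and take expectations. ∎

Let $V^*:[S]\to[0,H]$ and $\pi^*$ be the optimal value function and an optimal policy for discount $\gamma$. Define
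$$
\mathrm{gap}(s,a)=V^*(s)-R(s,a)-\gamma\sum_{s'}P(s'\mid s,a)V^*(s')\ \ge0 .
$$
It vanishes at $a=\pi^*(s)$.

**Lemma C.2 (Regret and gaps).** *We have $\mathrm{gap}\le B+1$ and*
$$
\mathrm{Reg}_T\le \frac{TB}H+B+\mathbb E\sum_{t\le T}\mathrm{gap}(s_t,a_t).
$$

*Proof.* To reach $g$, wait fewer than $S$ steps for the appropriate class, steer for $D$ steps, and repeat. The hitting time $\tau$ has mean at most $B$. Therefore
$$
V^*(s)\ge\mathbb E[\gamma^\tau]\,V^*(g)\ge(1-B/H)V^*(g)\ge V^*(g)-B .
$$
So any two values of $V^*$ differ by at most $B$, which gives $\mathrm{gap}\le B+1$. For any way of choosing actions,
$$
\mathbb E\sum_{t\le T}r_t=V^*(s_1)-\mathbb EV^*(s_{T+1})+\frac1H\sum_{t\le T}\mathbb EV^*(s_{t+1})-\mathbb E\sum_{t\le T}\mathrm{gap}(s_t,a_t).
$$
Subtract this identity for the learner from the one for the comparator. ∎

**Lemma C.3 (Composition).** *We have $K_{i+j}\le K_iK_j\le SK_{i+j}$. In particular, the matrix $W_\ell:=K_{\lfloor\ell/2\rfloor}K_{\lceil\ell/2\rceil}$ satisfies $K_\ell\le W_\ell\le SK_\ell$.*

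*Proof.* For the first inequality, condition on the state after $i$ steps. For the second, concatenating policies shows that $K_i(s,y)K_j(y,g)\le K_{i+j}(s,g)$ for each $y$. ∎

### C.2 From Steering to Low Regret

Define the *ideal arrival kernel* $J$ as the kernel of the open-loop strategy under (A2), and as $K_D/(2S)$ otherwise. In both cases its rows sum to at most one. For $s\in\mathcal C_t$, the row $J(s,\cdot)$ is at least $\mu$ on $\mathcal C_{t+D}$ and zero elsewhere.

For a probe starting at time $t$, condition on $\mathcal F_t$ and consider the probabilities of finishing the steering in each state without aborting. The probe's *steering error* is the $\ell_1$ distance between this vector and $J(s_t,\cdot)$. Let $U$ be the expected sum of all steering errors. Under (A2), $U=0$.

**Proposition C.4.** *If $qT\ge1$, then*
$$
\mathrm{Reg}_T\le\frac{3\varepsilon T}4+\frac{\Gamma_0(\mathcal R+1+U)}{q\mu}.
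$$

*Proof.* **Step 1: The comparator.** Let $P_*$ be the transition matrix of $\pi^*$. Define the row vector $m=\sum_{k\ge0}\gamma^k\mathbf 1^\top P_*^k$. Then
$$
m\ge1,\qquad \sum_gm(g)=SH,\qquad \gamma\, mP_*=m-\mathbf 1^\top. \tag{C.1}
$$
Set $w^*(s,g)=m(g)/J(s,g)$ where $J(s,g)>0$, and $w^*(s,g)=0$ elsewhere. Then $w^*\le SH/\mu$. Let $\lambda^\circ$ be $(\phi^*,V^*,\pi^*,w^*)$ with real entries rounded *up* to multiples of $1/T$. It does not depend on the emissions.

**Step 2: One ideal probe.** Fix a free time $t$, condition on $\mathcal F_t$, and put $u=t+D$. Fix a hypothesis $\lambda$. For $v\in\{u,u+1\}$ and $g\in\mathcal C_v$, define
$$
Z_v(g)=V(e_v(g))-V^*(g).
$$
By (F), these are fixed numbers. Norms and inner products involving $Z_v$ are taken over $\mathcal C_v$.

Given arrival in $g$ and action $a$, the mean of $r+\gamma V(y^+)-V(y)$ is
$$
b(g,a)=-\mathrm{gap}(g,a)-Z_u(g)+\gamma\sum_{g'}P(g'\mid g,a)Z_{u+1}(g'). \tag{C.2}
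$$

Suppose for now that the arrival law is $J(g):=J(s_t,g)$, with aborted probes scoring zero. Also ignore the rounding in $\lambda^\circ$. The residual of $V^*$ is $-\mathrm{gap}$, which is nonpositive and vanishes at $\pi^*$. For any nonnegative function $I$ of $(x,y)$ in (4.1), we therefore get
$$
\mathbb E\,\psi(\lambda^\circ,\lambda)\le\sum_gJ(g)V^*(g)/\mu.
$$
Consequently,
$$
\mathbb E\,G(\lambda,\lambda^\circ)\ge-\sum_gJ(g)\,b\big(g,\pi(e_u(g))\big)+\frac1\mu\sum_gJ(g)Z_u(g)+\Big(1+\frac1\mu\Big)\sum_{g\in\mathcal C_u}m(g)\mathbf 1\{Z_u(g)<0\}\,b(g,\pi^*(g)).
$$

Write $\mathrm{Gap}_u(\lambda)=\sum_{g\in\mathcal C_u}\mathrm{gap}(g,\pi(e_u(g)))$. We bound the three terms in turn.

- By (C.2), the first is at least $\mu\,\mathrm{Gap}_u(\lambda)-\|Z_u^-\|_1-\|Z_{u+1}^+\|_1$.
- The second is at least $\|Z_u^+\|_1-\|Z_u^-\|_1/\mu$.
- For the third, (C.2) gives $\mathbf 1\{Z_u(g)<0\}\,b(g,\pi^*(g))\ge Z_u^-(g)-\gamma(P_*Z_{u+1}^-)(g)$. All predecessors of $\mathcal C_{u+1}$ lie in $\mathcal C_u$. By (C.1), the sum over $g$ is thus at least $\langle m,Z_u^-\rangle-\langle m-1,Z_{u+1}^-\rangle$.

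Adding these bounds gives
$$
\mathbb E\,G(\lambda,\lambda^\circ)\ge\mu\,\mathrm{Gap}_u(\lambda)+\Omega_u(\lambda)-\Omega_{u+1}(\lambda), \tag{C.3}
$$
where
$$
\Omega_v(\lambda)=\|Z_v^+\|_1+\Big(1+\frac1\mu\Big)\langle m-1,Z_v^-\rangle\in\Big[0,\frac{3SH^2}\mu\Big].
$$
The potential $\Omega_v(\lambda)$ depends only on $\lambda$, $\mathcal C_v$ and $e_v$.

**Step 3: Rounding and steering errors.** A multiple of $1/T$ is smaller than $V^*(g)$ exactly when it is smaller than its rounded-up value. So rounding leaves the indicator in $\psi(\lambda,\lambda^\circ)$ unchanged. The indicator in $\psi(\lambda^\circ,\lambda)$ is immaterial, because Step 2 allowed any $I\ge0$ there.

With indicators fixed, rounding changes $G$ by at most
$$
\frac1T\Big(\frac{2AH}\mu+\frac1\mu+A+\frac{2ASH}{\mu^2}\Big)\le\frac{\Gamma_0}T .
$$
Replacing the ideal arrival law by the actual one changes $\mathbb E\,G$ by at most $\Gamma_0$ times the steering error.

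**Step 4: Summing over time.** Let $\sigma_t$ be the distribution over value hypotheses at time $t$. Extend $\mathrm{Gap}$ and $\Omega$ to distributions by averaging. Each free time starts a probe with probability $q$, independently of $\mathcal F_t$. Lemma C.1, (C.3) and Step 3 give
$$
q\,\mathbb E\sum_{t\text{ free}}\big[\mu\,\mathrm{Gap}_{t+D}(\sigma_t)+\Omega_{t+D}(\sigma_t)-\Omega_{t+D+1}(\sigma_t)\big]\le\Gamma_0(\mathcal R+1+U).
$$
The free times form at most $n+1$ intervals, and $\sigma_t$ is constant on each. Within an interval, the potentials telescope on every sample path, however the emissions were chosen. Hence
$$
\mathbb E\sum_{t\text{ free}}\mathrm{Gap}_{t+D}(\sigma_t)\le\frac{\Gamma_0(\mathcal R+1+U)}{q\mu}+(qT+1)\frac{3SH^2}{\mu^2}. \tag{C.4}
$$

Call $u\le T$ *regular* if $u>D$ and no probe starts in $[u-2D,u]$. Then $u-D$ is free, $\sigma_u=\sigma_{u-D}$, and the algorithm exploits at time $u$. Averaged over the fresh draw of $\lambda$, its gap is at most $\mathrm{Gap}_u(\sigma_{u-D})$.

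At most $D+(2D+1)n$ times are not regular. Lemma C.2 and (C.4) therefore yield
$$
\mathrm{Reg}_T\le\frac{TB}H+B+(B+1)\big(D+(2D+1)qT\big)+(qT+1)\frac{3SH^2}{\mu^2}+\frac{\Gamma_0(\mathcal R+1+U)}{q\mu}.
$$
The first term is at most $\varepsilon T/4$. Since $H\ge4B$ and $B\ge D\ge1$, the next three sum to at most $(qT+1)\,4SH^2/\mu^2\le\varepsilon T/2$. ∎

### C.3 Bounding the Steering Error

Consider a call of $\mathrm{Jump}(\ell)$ with $\ell\ge1$, made at time $t$ in state $s$. Condition on everything that precedes the call. By (F), the maps $e_t,\dots,e_{t+\ell}$ are fixed. Every update of a steering learner is followed by an abort, so the distributions $\sigma^1,\dots,\sigma^D$ stay fixed as long as the probe continues.

In this subsection, $y$, $y^+$ and $g$ denote latent states. For a steering hypothesis $\theta$, define
$$
a_i(y,g)=\alpha_i\big(\phi(e_{t+i}(y)),\phi(e_{t+\ell}(g))\big).
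$$
For each $g$, this is a policy of the latent MDP. Let $K^\theta(s,g)\le K_\ell(s,g)$ be the probability that it leads from $s$ to $g$ in $\ell$ steps. Define the *deficiencies* of the hypothesis and of the call by
$$
\Delta(\theta)=\sum_g\big(K_\ell(s,g)-K^\theta(s,g)\big),\qquad \bar\Delta=\mathbb E_{\theta\sim\sigma^\ell}\Delta(\theta).
$$

The call returns in state $g$ exactly when the coin shows heads, the label is $\phi(e_{t+\ell}(g))$, and $g$ is reached. This has probability $\mathbb E_\theta K^\theta(s,g)/(2S)$. Every summand of $\Delta(\theta)$ is nonnegative, so
$$
\sum_g\Big|\Pr(\text{return in }g)-\frac{K_\ell(s,g)}{2S}\Big|=\frac{\bar\Delta}{2S}. \tag{C.5}
$$
For $\ell=0$, this holds with $\bar\Delta=0$.

**Lemma C.5 (One training run).** *For each $\ell\in[D]$, there is a steering hypothesis $\theta^\circ$, depending only on the latent MDP and $\phi^*$, with the following property. Conditionally on the past at the start of any run of $\mathrm{Train}(\ell)$, every $\theta$ satisfies*
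$$
\mathbb E\,G(\theta,\theta^\circ)\ge\frac{\Delta(\theta)}{32ADS^4}-\frac{\Gamma_1}T-\Gamma_1\,\mathbb E\sum_{\text{direct calls}}\bar\Delta .
$$
*Here $G=0$ if the run aborts before its update, and the sum covers the jumps that the run calls through its two uses of $\mathrm{Double}$.*

*Proof.* **Step 1: The comparator.** Put $v_i^*=K_{\ell-i}$. For a matrix $v$, write $(P_av)(y,g)=\sum_{y^+}P(y^+\mid y,a)\,v(y^+,g)$. By dynamic programming,
$$
\mathrm{gap}_i(y,a,g):=v_i^*(y,g)-(P_av_{i+1}^*)(y,g)\ge0,
$$
with equality at some action $a=\alpha_i^*(y,g)$.

For $\ell=1$, take any $\theta^\circ$ with decoder $\phi^*$ and action table $\alpha_0^*$. Then $\mathbb E\,G(\theta,\theta^\circ)=\Delta(\theta)/A$, which suffices. Assume from now on that $\ell\ge2$.

For each start $s$ and goal $g$, define
$$
m_0(y,g)=W_0(s,y),\qquad m_{i+1}(y^+,g)=W_{i+1}(s,y^+)+\sum_ym_i(y,g)\,P\big(y^+\mid y,\alpha_i^*(y,g)\big). \tag{C.6}
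$$
Unrolling this recursion and applying Lemma C.3 gives, for $i<\ell$,
$$
m_i(y,g)\le\sum_{j\le i}(W_jK_{i-j})(s,y)\le\ell S^2W_i(s,y).
$$
With the convention $0/0=0$, the tables
$$
\rho_i^*(y,g)=\frac{K_{\ell-i}(y,g)}{W_{\ell-i}(y,g)},\qquad w_i^*(s,y,g)=\frac{m_i(y,g)}{W_i(s,y)}
$$
therefore lie in the permitted ranges. Let $\theta^\circ$ be $(\phi^*,(\alpha_i^*,\rho_i^*,w_i^*)_i)$ with real entries rounded up.

**Step 2: Ideal jumps.** Suppose that each direct call of length $j$ has return kernel $K_j/(2S)$, and ignore rounding. Put
$$
\kappa=\frac1{\ell(A+1)(2S)^4}\ge\frac1{32ADS^4}.
$$
A completed run with index $i$ then has probability

- $\kappa\,W_i(s,y)\,W_{\ell-i}(y,g)$, for $c=\varnothing$ and recorded states $y,g$;
- $\kappa\,W_i(s,y)\,P(y^+\mid y,c)\,W_{\ell-i-1}(y^+,g)$, for $c\in[A]$ and recorded states $y,y^+,g$.

For the hypothesis $\theta$, set
$$
v_i(y,g)=W_{\ell-i}(y,g)\,\rho_i\big(e_{t+i}(y),e_{t+\ell}(g)\big),\qquad Z_i=v_i-v_i^*.
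$$
Note that $Z_\ell=0$. The residual of $\theta$ is
$$
b_i(y,a,g):=(P_av_{i+1}-v_i)(y,g)=-\mathrm{gap}_i(y,a,g)-Z_i(y,g)+(P_aZ_{i+1})(y,g). \tag{C.7}
$$

Write $\langle f\rangle=\sum_{i<\ell}\sum_{y,g}W_i(s,y)f_i(y,g)$. Let $b[a]$ denote the residual evaluated at the actions $a_i(y,g)$, and define $\mathrm{gap}[a]$ likewise. Summing (4.2) against the probabilities above gives
$$
\frac1\kappa\,\mathbb E\,\psi(\theta,\theta')=-\langle b[a]\rangle+S^2\langle v\rangle+(S^2+1)\langle I\,b[a']\rangle .
$$
The residual of $\theta^\circ$ is nonpositive and vanishes at $\alpha^*$. Hence $\mathbb E\,\psi(\theta^\circ,\theta)\le\kappa S^2\langle v^*\rangle$ for any $I\ge0$. It follows that
$$
\frac1\kappa\,\mathbb E\,G(\theta,\theta^\circ)\ge-\langle b[a]\rangle+S^2\langle Z\rangle+(S^2+1)\sum_{i,y,g}m_i(y,g)\,\chi_i(y,g)\,b_i\big(y,\alpha_i^*(y,g),g\big), \tag{C.8}
$$
where $\chi_i(y,g)=\mathbf 1\{\rho_i(e_{t+i}(y),e_{t+\ell}(g))<\rho_i^*(y,g)\}$.

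We have $Z_i\le0$ where $\chi_i=1$, and $Z_i\ge0$ elsewhere. So (C.7) implies
$$
\chi_i\,b_i[\alpha^*]\ge Z_i^--P_{\alpha_i^*}Z_{i+1}^- .
$$
By (C.6) and $Z_\ell=0$, the sum of the right side against $m_i$ telescopes to $\langle Z^-\rangle$. Thus (C.8) gives
$$
\frac1\kappa\,\mathbb E\,G(\theta,\theta^\circ)\ge-\langle b[a]\rangle+S^2\langle Z^+\rangle+\langle Z^-\rangle . \tag{C.9}
$$

It remains to compare this with $\Delta(\theta)$. Telescoping $v_i^*(\cdot,g)$ along the policy $a_i(\cdot,g)$ shows that $K_\ell(s,g)-K^\theta(s,g)$ is the expected sum of that policy's gaps. The policy is in $y$ after $i$ steps with probability at most $K_i(s,y)\le W_i(s,y)$. Therefore $\Delta(\theta)\le\langle\mathrm{gap}[a]\rangle$.

Lemma C.3 also gives
$$
\sum_yW_i(s,y)\,P\big(y^+\mid y,a_i(y,g)\big)\le(W_iK_1)(s,y^+)\le S^2W_{i+1}(s,y^+).
$$
Together with (C.7), this yields
$$
\langle\mathrm{gap}[a]\rangle\le-\langle b[a]\rangle+\langle Z^-\rangle+S^2\langle Z^+\rangle .
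$$
By (C.9), we conclude that $\mathbb E\,G(\theta,\theta^\circ)\ge\kappa\,\Delta(\theta)$.

**Step 3: Rounding.** As in Prop. C.4, rounding up preserves $\chi_i$, and the indicator in $\psi(\theta^\circ,\theta)$ is immaterial. With indicators fixed, rounding changes $G$ by at most $(2S^2+2DS^4)/T\le\Gamma_1/T$.

**Step 4: Actual jumps.** Given $i$, $c$ and the fixed emission maps, the score is a function of the states at the endpoints of the direct calls. Replace the ideal kernels by the actual ones one at a time, in chronological order. When a call is replaced, the earlier kernels are the actual ones and the later kernels are substochastic. By (C.5), the law of completed runs changes in $\ell_1$ by at most $\mathbb E[\mathbf 1\{\text{the call is made}\}\,\bar\Delta]$. Since $|G|\le\Gamma_1$, the lemma follows. ∎

**Proposition C.6.** *Let $C_0=256AD^2S^8$. When steering uses $\mathrm{Jump}(D)$,*
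$$
U\le2D\,C_0^{\lceil\log_2D\rceil+1}(\mathcal R+1).
$$

*Proof.* Every training run ends the probe, and nested runs have strictly smaller lengths. So each probe runs $\mathrm{Train}(\ell)$ at most once for each $\ell$.

Average Lemma C.5 over $\theta\sim\sigma^\ell$, sum over the at most $T$ runs of $\mathrm{Train}(\ell)$, and apply Lemma C.1. This gives
$$
\mathbb E\sum_{\text{runs of Train}(\ell)}\bar\Delta\le32ADS^4\,\Gamma_1\Big(\mathcal R+1+\mathbb E\sum_{\text{their direct calls}}\bar\Delta\Big).
$$
A call of $\mathrm{Jump}(\ell)$ trains with probability $1/2$, and its deficiency is determined before the coin is tossed. The left side is therefore half of the expected total deficiency of all calls of length $\ell$.

Let $U_j$ be the expected total deficiency of all calls of length at most $2^j$, and put $U_{-1}=0$. Training runs of these lengths directly call only jumps of length at most $2^{j-1}$. Summing over at most $D$ lengths gives
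$$
U_j\le C_0\big(D(\mathcal R+1)+U_{j-1}\big).
$$
Hence $U_j\le2DC_0^{j+1}(\mathcal R+1)$. By (C.5), $U\le U_{\lceil\log_2D\rceil}$. ∎

### C.4 Completing the Proofs

Let $C=1$ for Thm. 3.2, and $C=1+2DC_0^{\lceil\log_2D\rceil+1}$ for Thm. 3.3. In both cases, $\mathcal R+1+U\le C(\mathcal R+1)$. Suppose that
$$
T\ \ge\ \frac{2^{18}\,C^2A^2S^3H^6L}{\mu^8\varepsilon^3}. \tag{C.10}
$$
Then $qT\ge1$, and so $\mathcal R+1\le3\sqrt{qTL}$. Substituting the values of $\Gamma_0$ and $q$ gives
$$
\frac{\Gamma_0(\mathcal R+1+U)}{q\mu}\le\frac{3C\Gamma_0}\mu\sqrt{\frac{TL}q}\le\frac{\varepsilon T}4 .
$$
Prop. C.4 now yields $\mathrm{Reg}_T\le\varepsilon T$.

Finally, $H\le5(D+S)/(p\varepsilon)$ and $1/\mu\le3S/p$. Also, $L=O(DS^3\log(T|\Phi|))$ once $T\ge2DS^2AH/\mu$. In the general case, $C=(2SAD)^{O(\log2D)}$. So (C.10) follows from the bounds on $T$ stated in Thms. 3.2 and 3.3. ∎
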